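# The Exact Variance Frontier of Regression Adjustment with Fixed High-Dimensional Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much precision covariates can provide in a completely randomized experiment when their number $p$ is comparable to, or larger than, the number of units $n$. Covariates and potential outcomes are fixed, and treatment effects may be arbitrarily heterogeneous. For incoherent covariate subspaces, we characterize every quadratic variance guarantee on those subspaces that an estimator of the average treatment effect can meet asymptotically. The criterion is one $2\times2$ matrix inequality. It is necessary for all estimators and sufficient for exactly unbiased linear ones. A single data-driven estimator attains the lower envelope of these guarantees, which is locally minimax and is given by a fixed-point equation. The optimal linear weights agree to first order with those of a minimum-norm interpolator. As a special case, the best guarantee that involves only least-squares residuals is Neyman's formula with $p$ subtracted from each sample size.

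## 1 INTRODUCTION

A randomized experiment reveals one of two potential outcomes $y_i^{(1)},y_i^{(0)}$ for each of $n$ units. The usual target is the average treatment effect (ATE) $\tau=n^{-1}\sum_i(y_i^{(1)}-y_i^{(0)})$. We work in the design-based model of Neyman (1923), where only the assignment is random.

The difference in means (DiM) ignores covariates. Freedman (2008) showed that adjusting for them can hurt, and Lin (2013) showed that a separate least-squares fit in each arm cannot hurt asymptotically when $p$ is fixed. With arm sizes $n_1,n_0$, the variance of Lin's estimator is then approximately
$$\frac{v_1}{n_1}+\frac{v_0}{n_0}-\frac{v_\tau}{n}.\tag{1}$$
Here $v_1,v_0,v_\tau$ are the mean squared population residuals of $y^{(1)}$, $y^{(0)}$ and their difference.

Debiased estimators retain (1) when $p=o(n)$. Beyond that range, the known estimators incur extra variance. Song (2025a) studies the minimum-norm least-squares adjustment, which is defined for every $p$. That paper ties its sensitivity to the geometry of the covariates, observes in simulations that its dispersion peaks at the interpolation threshold, and raises the question of when adjustment is effective. A full answer requires knowing which costs belong to a particular estimator and which are imposed by randomization.

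**Contributions.** We give that answer, with exact constants, for incoherent covariates.

1. *The variance frontier* (Theorem 3). We find a necessary and sufficient condition for a variance guarantee to be attainable. The necessity covers nonlinear and biased estimators.
2. *An attainable efficiency bound* (Theorem 4). One estimator meets all attainable guarantees at once, and no estimator improves on it in the local minimax sense.
3. *Optimality of interpolation* (Theorem 5). Optimal linear estimators have asymptotically the weights of a minimum-norm interpolator. Theorem 6 gives unimprovable guarantees when leverages are unequal.
4. *Closed forms* (Section 5). We determine exactly when DiM can be beaten. We also show that the best possible replacement for (1) is
$$\frac{v_1}{n_1-p}+\frac{v_0}{n_0-p}-\frac{v_\tau}{n-p}.\tag{2}$$

**Related Work.** Lei and Ding (2021), Chiang et al. (2023), Chang et al. (2024) and Song (2025b) extend (1) to growing $p=o(n)$. The closest results are those of Lu et al. (2023) and Zhao et al. (2024). They compute the design-based variance of particular second-order estimators when $p$ is proportional to $n$ and $p<n$. Ghadiri et al. (2023) and Abadie et al. (2025) give finite-sample guarantees for regularized adjustment. To our knowledge, no sharp design-based lower bound was known once $p/n$ does not vanish. Wager et al. (2016) and Jiang et al. (2023) obtain exact high-dimensional variances for specific estimators with random covariates. Sudijono et al. (2026) develop sharp minimax theory for bounded outcomes, a different problem from the use of covariates.

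Several of our tools have earlier sources. Matching linear estimators against Gaussian priors, and adapting over spectral blocks, follow Pinsker (1980) and Efromovich and Pinsker (1984). Our lower bound is an analogue, for correlated outcomes, of that of Godambe and Joshi (1965). Our estimators have the leave-one-out form of Wu and Gagnon-Bartsch (2018). They are built from self-avoiding paths, as in Hopkins and Steurer (2017), and are related to the series corrections of Song (2025b). Our fixed-point equation is a two-arm coherent potential equation (Soven, 1967). Scalar versions occur for randomly subsampled matrices (Tulino et al., 2010; Kunisky, 2023; Niu et al., 2025).

**Organization.** Section 2 formulates the problem. Section 3 states two finite-sample inequalities, and Section 4 gives the main results. Section 5 works out special cases and Section 6 concludes. The appendices contain all proofs.

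## 2 SETUP AND BACKGROUND

**Notation.** A vector $x\in\mathbb R^{2n}$ has blocks $x_i\in\mathbb R^2$, with the treated coordinate first. A bold $2n\times2n$ matrix $\mathbf A$ has $2\times2$ blocks $\mathbf A_{ij}$. We write $|\cdot|$ for the norm on $\mathbb R^2$, $\|\cdot\|$ for other Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order.

### 2.1 Average Treatment Effect Estimation

Let $y_i=(y_i^{(1)},y_i^{(0)})^\top$ and $d=(1,-1)^\top$, so that $n\tau=\sum_id^\top y_i$. Define
$$y_i^c=y_i-\frac1n\sum_jy_j,\qquad \|y\|_{(4)}=\Big(\frac1n\sum_i|y_i|^4\Big)^{1/4}.$$
Complete randomization treats a uniformly random set of $n_1$ units, with indicators $T_i$. We assume $n_a/n\to\rho_a\in(0,1)$ for $a\in\{0,1\}$ and set
$$J=\operatorname{diag}\Big(\sqrt{\rho_0/\rho_1},\,-\sqrt{\rho_1/\rho_0}\Big),\qquad h=Jd .$$
For a symmetric $2\times2$ matrix $\Sigma$,
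$$h^\top\Sigma h=\Sigma_{11}/\rho_1+\Sigma_{00}/\rho_0-d^\top\Sigma d.$$
When $\Sigma$ is the limiting covariance of the potential outcomes, this is Neyman's limit for $n\operatorname{Var}(\hat\tau_{\rm DiM})$.

An *estimator* is any function of the covariates, the assignment and the observed outcomes, possibly with auxiliary randomness.

**Definition 2.1.** A sequence of matrices $\mathbf M\succeq0$ is *attainable* if some sequence of estimators satisfies
$$\limsup_{n\to\infty}\ \sup_{\|y\|_{(4)}\le1}\Big\{n\,\mathbb E(\hat\tau-\tau)^2-\frac1n(y^c)^\top\mathbf My^c\Big\}\le0 .$$

By rescaling, the bound $1$ can be replaced by any constant. Bounded fourth moments, as in Lin (2013), are the only restriction on the outcomes.

### 2.2 Covariate Bands

The covariate matrix $X\in\mathbb R^{n\times p}$ enters through orthogonal projections $\Pi_1,\dots,\Pi_B$ on $\mathbb R^n$ that sum to the identity. We call them *bands*, and their number $B$ is fixed but arbitrary. The basic choice is the hat matrix of $[\mathbf 1,X]$ and its complement. For any $p$, including $p>n$, one can instead group the eigenvectors of $XX^\top$ by eigenvalue.

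**Assumption 1 (incoherence).** There are constants $\alpha_r>0$ and a sequence $\delta=\delta_n\to0$ such that
$$\max_{r,i,j}\big|(\Pi_r-\alpha_rI)_{ij}\big|\le\delta.$$

We always enlarge $\delta$ so that $\delta\ge\max\{n^{-1/2},|n_1/n-\rho_1|\}$. We also take $n$ large enough that $\delta\le\frac12\min(\rho_0,\rho_1)$.

*Remark 2.1.* No rate is required. For Gaussian rows with any covariance and any $p$, the bands are uniformly oriented, so the assumption holds for typical realizations of $X$. It also holds for deterministic designs, such as the two eigenspaces of a symmetric conference matrix. It excludes indicators of small strata; see Remark 5.1.

For a family $F=(F_r)_{r\le B}$, let $\bar F=\sum_r\alpha_rF_r$. The *band covariances* of the outcomes are the $2\times2$ matrices
$$\Gamma_r(y)=\frac1{\alpha_rn}\sum_{i,j}(\Pi_r)_{ij}\,y_i^c(y_j^c)^\top .$$
With two bands they record the explained and the residual covariance.

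A *profile* is a family $M=(M_r)$ of positive semidefinite $2\times2$ matrices, which we identify with $\mathbf M=\sum_r\Pi_r\otimes M_r$. The guarantee it expresses is
$$\frac1n(y^c)^\top\mathbf My^c=\langle\Gamma(y),M\rangle,\qquad \langle\Gamma,M\rangle:=\sum_r\alpha_r\operatorname{tr}(\Gamma_rM_r).$$

**Gaps and Motivation.** DiM attains $M_r=hh^\top$ for all $r$. Formula (1) corresponds to $M_1=0$ and $M_2=hh^\top$. Ridge-type guarantees correspond to profiles that vary gradually across many bands. Existing results establish individual guarantees. We ask for the whole attainable set.

## 3 FINITE-SAMPLE ANALYSIS OF LINEAR ESTIMATORS

A *linear estimator* has the form $n\hat\tau=\sum_iw_i^\top y_i$. Each weight $w_i\in\mathbb R^2$ depends on the assignment and vanishes in the unobserved coordinate. The error is
$$n(\hat\tau-\tau)=e^\top y,\qquad e_i=w_i-d .$$

The structure of $e$ is easiest to see when the $T_i$ are independent Bernoulli$(\rho_1)$ variables. Put $\zeta_i=(T_i-\rho_1)/\sqrt{\rho_0\rho_1}$, so that
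$$I+\zeta_iJ=\operatorname{diag}\big(T_i/\rho_1,\ (1-T_i)/\rho_0\big).$$
Let $\mathbb E_i$ average over $T_i$ alone, and let $u_i=\mathbb E_ie_i$. Every linear estimator then satisfies
$$w_i=(I+\zeta_iJ)(d+u_i),\qquad e_i=u_i+\nu_i,\qquad \nu_i=\zeta_iJ(d+u_i).\tag{3}$$
Conversely, any functions $u_i$ that do not depend on $T_i$ define a linear estimator through (3). It is unbiased exactly when $\mathbb Eu=0$.

Thus the analyst chooses $u$ to cancel the noise $\nu$ in selected directions, but that choice feeds back into $\nu$. The next two propositions bound the cost of this feedback from both sides. Both hold under complete randomization, and neither uses Assumption 1.

### 3.1 Upper Bound via Self-Avoiding Paths

Given a matrix $\mathbf A$, let $\mathbf P=I+\mathbf A$. For block-diagonal $\mathbf D$, let $\mathcal T(\mathbf D)$ be block diagonal with blocks $J(\mathbf A\mathbf D\mathbf A^\top)_{ii}J$. Define
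$$\mathbf D_1=I_n\otimes hh^\top,\qquad \mathbf D_{k+1}=\mathcal T(\mathbf D_k).$$

**Proposition 1.** Suppose $\|\mathbf A\|\le c_0$ and $\|\mathbf A_{ij}\|\le c_0\delta$ for all $i,j$. For an integer $m\ge1$ and $\eta>0$, put
$$\mathbf M_m=\sum_{k<m}\mathbf P\mathbf D_k\mathbf P^\top+\mathbf D_m+\eta I.$$
There is an exactly unbiased linear estimator such that, for every $y$,
$$n\operatorname{Var}(\hat\tau)\le\frac1n(y^c)^\top\mathbf M_my^c+C\sqrt\delta\,\|y\|_{(4)}^2 .$$
The constant $C$ depends only on $\rho_1,c_0,m,\eta$.

### 3.2 Lower Bound via Telescoping over Degrees

Let $\boldsymbol\Gamma$ be a symmetric $2n\times2n$ matrix, and let $\Omega_1,\dots,\Omega_n$ be symmetric $2\times2$ matrices. Suppose all their eigenvalues lie in $[1/c_0,c_0]$. Define
$$\Theta_i=J\Omega_iJ,\qquad \Lambda_i=\Omega_i+\Theta_i,\qquad z_i=\Theta_id,\qquad \mathbf Q=(\boldsymbol\Gamma+\boldsymbol\Theta)^{-1},\tag{4}$$
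and write $\boldsymbol\Theta,\boldsymbol\Lambda$ for the corresponding block-diagonal matrices. Each $\Lambda_i$ is diagonal, because $J_{11}J_{00}=-1$.

**Proposition 2.** Suppose $\|\mathbf Q_{ij}-\mathbb I\{i=j\}\Lambda_i^{-1}\|\le c_0\delta$ for all $i,j$. Then every linear estimator, biased or not, satisfies
$$\mathbb E\,e^\top\boldsymbol\Gamma e\ \ge\ \sum_ih^\top\Omega_ih+2z^\top\mathbb Ee-C\sqrt\delta\,\big(n+\mathbb E\|e\|^2\big).$$
The constant $C$ depends only on $\rho_1$ and $c_0$.

## 4 MAIN RESULTS

### 4.1 The Frontier and Its Lower Envelope

For $2\times2$ matrices $C_1,\dots,C_B$, define their dispersion across bands by
$$\mathsf V(C)=\sum_r\alpha_r(C_r-\bar C)(C_r-\bar C)^\top.$$
Let $\mathcal F$ be the set of profiles $M$ for which some such family satisfies $C_rC_r^\top\preceq M_r$ for all $r$, and
$$\boxed{\ \bar C\bar C^\top\ \succeq\ hh^\top+J\,\mathsf V(C)\,J.\ }\tag{5}$$

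**Theorem 3 (variance frontier).** Under Assumption 1, a profile is attainable if and only if it belongs to $\mathcal F$. Every profile in $\mathcal F$ is attained by exactly unbiased linear estimators.

The first term on the right of (5) is Neyman's variance. The second is the exact cost of treating the bands differently.

The best guarantee for outcomes with band covariances $\Gamma$ is
$$V^\star(\Gamma)=\inf_{M\in\mathcal F}\langle\Gamma,M\rangle .$$
The minimizer depends on $\Gamma$, which is unknown and only partly identified. Nevertheless $V^\star$ can be attained.

**Theorem 4 (efficiency bound).** Let Assumption 1 hold.

(a) There is one sequence of estimators, depending on the covariates only through the bands, such that
$$\limsup_n\ n\,\mathbb E(\hat\tau-\tau)^2\le V^\star(\Gamma)$$
for every sequence of populations with $\|y\|_{(4)}$ bounded and $\Gamma(y)\to\Gamma$.

(b) For every positive semidefinite family $\Gamma$ and every $\varepsilon>0$, there is a $K$ such that all estimators satisfy
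$$\liminf_n\ \sup_{y\in\mathcal Y_n}n\,\mathbb E(\hat\tau-\tau)^2\ge V^\star(\Gamma),$$
where $\mathcal Y_n=\{y:\|y\|_{(4)}\le K,\ \max_r\|\Gamma_r(y)-\Gamma_r\|\le\varepsilon\}$.

(c) If every $\Gamma_r$ is positive definite, the equation
$$(\Omega+J\Omega J)^{-1}=\sum_r\alpha_r(\Gamma_r+J\Omega J)^{-1}\tag{6}$$
has a solution $\Omega\succ0$. For any such solution $V^\star(\Gamma)=h^\top\Omega h$, and the infimum defining $V^\star(\Gamma)$ is achieved.

The efficiency bound is therefore Neyman's formula evaluated at an effective residual covariance $\Omega$.

### 4.2 Minimum-Norm Interpolation

Let $\Gamma$ be a positive definite family and $\boldsymbol\Gamma=\sum_r\Pi_r\otimes\Gamma_r$. Consider tables $\hat y_i=\mu+f_i$ that reproduce every observed outcome, where $\mu\in\mathbb R^2$ is unpenalized. Choose the one that minimizes $f^\top\boldsymbol\Gamma^{-1}f$. Its ATE is a linear estimator, whose weights we call $w^\Gamma$.

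Suppose $\Gamma_r=\gamma_rI$ and $\mathbf 1$ lies in one band. Then this is the minimum-norm adjustment of Song (2025a), applied to covariates with Gram matrix $\sum_r\gamma_r\Pi_r$. Off-diagonal entries of $\Gamma_r$ let the two arms share information.

**Theorem 5 (optimal weights interpolate).** Let Assumption 1 hold, let $\Gamma$ be positive definite, and let $M\in\mathcal F$ satisfy $\langle\Gamma,M\rangle=V^\star(\Gamma)$. Any sequence of linear estimators attaining $M$ satisfies
$$\frac1n\,\mathbb E\|w-w^\Gamma\|^2\to0 .$$

*Remark 4.1.* We do not claim that $w^\Gamma$ itself attains $M$. A vanishing relative change in the weights can remove a bias larger than $n^{-1/2}$.

### 4.3 Unequal Leverages

Assumption 1 makes the leverages asymptotically equal. Without it, a unit-level version of (6) still produces guarantees that cannot be improved.

**Theorem 6.** Let $\boldsymbol\Gamma$ be any sequence of symmetric matrices with eigenvalues in $[1/c_0,c_0]$. There are $\Omega_i$ with eigenvalues in the same interval such that $\mathbf Q_{ii}=\Lambda_i^{-1}$ for every $i$, in the notation (4).

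Suppose that $\max_{i\ne j}\|\mathbf Q_{ij}\|\to0$, and take $\mathbf P=\mathbf Q\boldsymbol\Lambda$ in Section 3.1. Then
$$\mathbf M=\sum_{k\ge1}\mathbf P\mathbf D_k\mathbf P^\top$$
is attained by exactly unbiased linear estimators. For every $\varepsilon\in(0,1)$, no estimator attains $(1-\varepsilon)\mathbf M$.

## 5 SPECIAL CASES

Assumption 1 holds throughout this section. We first state when adjustment is effective.

**Corollary 7.** The bound $V^\star(\Gamma)$ is at most the DiM variance $h^\top\bar\Gamma h$. The inequality is strict if and only if the vectors $\Gamma_rh$ are not all equal.

Next, let $\Pi_1$ be the hat matrix of $[\mathbf 1,X]$ and $\Pi_2=I-\Pi_1$. Assume $[\mathbf 1,X]$ has full column rank, so that $p/n\to\alpha:=\alpha_1$. A guarantee involves only the residuals when $M_1=0$.

**Corollary 8.** The profile $(0,M_2)$ is attainable if and only if $\alpha<\min(\rho_0,\rho_1)$ and
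$$M_2\succeq\operatorname{diag}\Big(\frac1{\rho_1-\alpha},\frac1{\rho_0-\alpha}\Big)-\frac{dd^\top}{1-\alpha}.$$

This is formula (2). A blow-up at the interpolation threshold is unavoidable for any guarantee that involves only residuals. By Corollary 7, $V^\star$ has no such blow-up.

In a balanced experiment, $h^\top y_i$ is the sum of the two potential outcomes and $d^\top y_i$ is the individual effect. The frontier then takes a scalar form.

**Corollary 9.** Let $\rho_1=1/2$ and $M_r=m_r^+hh^\top+m_r^-dd^\top$. This profile is attainable if and only if there are numbers $0\le s_r\le\sqrt{m_r^+}$ and $0\le t_r\le\sqrt{m_r^-}$ with
$$\bar s^{\,2}\ge1+\mathsf V(t),\qquad \bar t^{\,2}\ge\mathsf V(s).$$
If effects are constant, so that $\Gamma_r=\gamma_rhh^\top$, and every $\gamma_r>0$, then $V^\star(\Gamma)=4/\sum_r\alpha_r\gamma_r^{-1}$.

**Discussion.** Consider a balanced experiment with the two bands of Corollary 8. Let $R^2\in(0,1)$ be the fraction of outcome variance explained in the finite population. With constant effects, the optimal variance relative to DiM is
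$$\Big(\frac{\alpha^2}{R^2}+\frac{(1-\alpha)^2}{1-R^2}\Big)^{-1}.$$
This is below one whenever $R^2\ne\alpha$, and it tends to Lin's $1-R^2$ as $\alpha\to0$.

The corresponding ratio in Lu et al. (2023, Corollary 1) is $(1+\alpha)^2-(1+2\alpha)R^2$. At the interpolation threshold $\alpha=1/2$ with $R^2=0.95$, their ratio is $0.35$ and the optimum is $0.19$.

Heterogeneous effects change the optimum. If $\alpha=1/2$ and $\Gamma_r=\gamma_rI$, then (6) gives $\Omega=\sqrt{\gamma_1\gamma_2}\,I$. The optimal ratio becomes $2\sqrt{R^2(1-R^2)}$.

*Remark 5.1.* Incoherence cannot be dropped. Indicators of strata of a fixed size $k$ have equal leverages $1/k$. However, a positive fraction of the strata contain no treated unit. Outcomes that are constant within strata have zero residuals and still force a mean squared error of order $1/n$. Thus Corollary 8 fails for this design.

## 6 CONCLUSION

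For fixed incoherent covariates, inequality (5) describes all quadratic variance guarantees on the bands, and equation (6) gives the best variance for a given population. The minimum-norm interpolator supplies the optimal weights to first order, once its norm is matched to the outcomes.

Three limitations remain. First, the main theorems concern first-order mean squared error and do not provide confidence intervals. Second, the lower bound holds the band covariances fixed, so further structure such as sparsity may allow further gains. Third, our estimators are built to establish attainability, and we have not optimized their convergence rates or computational cost.

## A DEFERRED PROOFS FROM SECTION 3

### A.1 Background: Fourier Expansion and Coupling

Under Bernoulli assignment, the products $\zeta_U=\prod_{i\in U}\zeta_i$ form an orthonormal basis. The degree of $\zeta_U$ is $|U|$. We write $f=\mathbb E_if+\zeta_i\partial_if$, where $\partial_if$ does not depend on $T_i$.

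We use hypercontractivity in the following form (O'Donnell, 2014, Chapter 10). If $f$ has degree at most $k$, then $\mathbb Ef^4\le C(k,\rho_1)(\mathbb Ef^2)^2$.

**Lemma A.1.** Let $x_1,\dots,x_n$ be $\mathbb R^2$-valued functions of degree at most $k$ with $\mathbb E_ix_i=0$. Put $\mathsf I_{ij}=\mathbb E|\partial_jx_i|^2$.

(a) For deterministic $c_i\in\mathbb R^2$, we have $\mathbb E(\sum_ic_i^\top x_i)^2\le k\sum_i|c_i|^2\,\mathbb E|x_i|^2$.

(b) We have $\|\mathbb Ex_ix_j^\top\|_F\le\sqrt{\mathsf I_{ij}\mathsf I_{ji}}$ and $\sum_j\mathsf I_{ij}\le k\,\mathbb E|x_i|^2$.

*Proof.* The expansion of $x_i$ involves only sets containing $i$. Hence the coefficient of $\zeta_U$ in $\sum_ic_i^\top x_i$ has at most $k$ terms, and Cauchy–Schwarz gives (a).

Only sets containing both $i$ and $j$ contribute to $\mathbb Ex_ix_j^\top$. Moreover, $\mathsf I_{ij}$ is the sum of the squared coefficients of $x_i$ over sets containing $j$. These two facts give (b). ∎

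**Coupling.** Following Hájek (1960), order the units uniformly at random and draw an independent $N\sim\operatorname{Bin}(n,\rho_1)$. Let $T$ treat the first $n_1$ units and $T'$ the first $N$. Then $T$ is completely randomized, $T'$ is Bernoulli, and
$$\mathbb E(N-n_1)^2\le2\delta^2n^2,\qquad \Pr(T_i'\ne T_i\mid T)\le C\delta .\tag{7}$$
An analyst who observes $T$ can simulate $T'$ from its conditional law.

### A.2 Proof of Proposition 1

Steps 1–3 use Bernoulli assignment.

**Step 1: Construction.** Define
$$\nu_i^1=\zeta_ih,\qquad b^k=\mathbf A\nu^k,\qquad u_i^k=\mathbb E_ib_i^k,\qquad \nu_i^{k+1}=\zeta_iJu_i^k .$$
The vectors $\nu^k,b^k,u^k$ are homogeneous of degree $k$, and $\mathbb E_i\nu_i^k=0$. Taking $u=\sum_{k<m}u^k$ in (3) gives an unbiased estimator with
$$e=\sum_{k<m}(\nu^k+u^k)+\nu^m .\tag{8}$$

**Step 2: Covariance.** We show by induction on $k\le m$ that
$$\max_i\mathbb E|\nu_i^k|^2\le C,\qquad \max_{i\ne j}\mathbb E|\partial_j\nu_i^k|^2\le C\delta^2,\qquad \|\operatorname{Cov}\nu^k-\mathbf D_k\|_F\le C\delta\sqrt n .\tag{9}$$
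The case $k=1$ is immediate. Assume (9) for $k$. Lemma A.1(a) gives $\|\operatorname{Cov}\nu^k\|\le C$, so $\mathbb E|b_i^k|^2\le C$.

For all $i,j$, including $i=j$,
$$\partial_jb_i^k=\mathbf A_{ij}\,\partial_j\nu_j^k+\sum_{l\ne j}\mathbf A_{il}\,\partial_j\nu_l^k .$$
The first term has second moment at most $C\delta^2$. So does the second, by Lemma A.1(a) and $\sum_l\|\mathbf A_{il}\|_F^2\le2c_0^2$. Thus $\mathbb E|\partial_jb_i^k|^2\le C\delta^2$. The first two bounds in (9) follow for $k+1$.

Since $b_i^k-u_i^k=\zeta_i\partial_ib_i^k$, Lemma A.1(a) also gives
$$\|\operatorname{Cov}(b^k-u^k)\|\le C\delta^2 .\tag{10}$$

By Lemma A.1(b), the off-diagonal blocks of $\operatorname{Cov}\nu^{k+1}$ have total squared Frobenius norm at most $C\delta^2n$. Its diagonal blocks are
$$J\operatorname{Cov}(u_i^k)J=J\big(\mathbf A\operatorname{Cov}(\nu^k)\mathbf A^\top\big)_{ii}J+O(\delta^2).$$
The induction hypothesis now gives the third bound for $k+1$.

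The terms of (8) have different degrees and are therefore uncorrelated. Also $\nu^k+u^k=\mathbf P\nu^k-(b^k-u^k)$. By (9) and (10),
$$\operatorname{Cov}e=\mathbf M_m-\eta I+\mathbf E,\qquad \|\mathbf E\|_F\le C\delta\sqrt n,\qquad \|\operatorname{Cov}e\|\le C .$$

**Step 3: Removing exceptional directions.** Let $\mathcal U$ be spanned by the eigenvectors of $\mathbf E$ with eigenvalue above $\eta$. Then $\dim\mathcal U\le C\delta^2n$. For $x\perp\mathcal U$ we have $x^\top(\operatorname{Cov}e)x\le x^\top\mathbf M_mx$.

Let $y'$ be the projection of $y^c$ onto $\mathcal U^\perp$ in the inner product defined by $\mathbf M_m$. Then
$$\operatorname{Var}(e^\top y')\le(y^c)^\top\mathbf M_my^c .\tag{11}$$
Write $y'=(I-\mathbf R)y$. Since $\eta I\preceq\mathbf M_m\preceq CI$, we have $\|\mathbf R\|\le C$. Also $\operatorname{rank}\mathbf R\le\dim\mathcal U+2\le C\delta^2n$. Hence $g=\mathbf R^\top e$ satisfies
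$$\max_i\mathbb E|g_i|^2\le C,\qquad \sum_i\mathbb E|g_i|^2\le C\delta^2n .$$

Replace $u_i$ by $u_i-\mathbb E_ig_i$ in (3). The estimator remains unbiased, and its error becomes
$$e^\top y'+\sum_ix_i^\top y_i,\qquad x_i=g_i-\mathbb E_ig_i-\zeta_iJ\,\mathbb E_ig_i .$$
Here $\mathbb E_ix_i=0$ and $x_i$ has degree at most $m+1$. Lemma A.1(a) and Cauchy–Schwarz give
$$\mathbb E\Big(\sum_ix_i^\top y_i\Big)^2\le C\sum_i|y_i|^2\,\mathbb E|g_i|^2\le C\delta n\|y\|_{(4)}^2 .$$
Together with (11), this proves the bound for Bernoulli assignment. The resulting weights have bounded degree and bounded second moments, so $\mathbb E|w_i|^4\le C$.

**Step 4: Complete randomization.** Condition on $T'$. The units with $T_i=T_i'=a$ form a simple random sample from $\{i:T_i'=a\}$. Let $f_a$ be the sampling fraction, taken to be one if that set is empty. At most one of $f_0,f_1$ is below one, and $1/f_a-1\le C|N-n_1|/n$.

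The weights
$$\tilde w_i=w_i(T')\,\mathbb I\{T_i=T_i'\}/f_{T_i'}$$
use only observed outcomes and satisfy $\mathbb E[\tilde w\mid T']=w(T')$. The variance formula for simple random sampling, Cauchy–Schwarz and (7) give
$$\mathbb E\big\{(\tilde w-w(T'))^\top y\big\}^2\le C\,\mathbb E\Big[\frac{|N-n_1|}n\sum_i|w_i|^2|y_i|^2\Big]\le C\delta\|y\|^2 .\tag{12}$$
So $\tilde w$ is unbiased and satisfies the stated bound. Replacing it by $\mathbb E[\tilde w\mid T]$ removes the auxiliary randomness and cannot increase the variance. ∎

### A.3 Proof of Proposition 2

**Step 1: One degree.** Begin with Bernoulli assignment. Let $e^k,u^k,\nu^k$ be the degree-$k$ parts of the vectors in (3). Then
$$\nu_i^1=\zeta_iJ(d+\mathbb Ee_i),\qquad \nu_i^{k+1}=\zeta_iJu_i^k\quad(k\ge1).$$
Put $S_k=\sum_i\mathbb E(\nu_i^k)^\top\Omega_i\nu_i^k$. Since $\Theta_i=J\Omega_iJ\succeq0$ and $h=Jd$,
$$S_1\ge\sum_ih^\top\Omega_ih+2z^\top\mathbb Ee,\qquad S_{k+1}=\mathbb E(u^k)^\top\boldsymbol\Theta u^k .\tag{13}$$

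Apply the inequality $x^\top\mathbf Q^{-1}x\ge2x^\top v-v^\top\mathbf Qv$ with $x=e^k$ and $v=\boldsymbol\Lambda\nu^k$. The blocks $u_i^k$ and $\nu_i^k$ are uncorrelated, so $\mathbb Ex^\top v=\mathbb E(\nu^k)^\top\boldsymbol\Lambda\nu^k$. The hypothesis on $\mathbf Q$ and Lemma A.1(b), applied to $\nu^k$, give
$$\big|\mathbb Ev^\top\mathbf Qv-\mathbb E(\nu^k)^\top\boldsymbol\Lambda\nu^k\big|\le C\delta\sum_{i,j}\sqrt{\mathsf I_{ij}\mathsf I_{ji}}\le C\delta k\,\mathbb E\|\nu^k\|^2 .$$
Also $\mathbb E(e^k)^\top\boldsymbol\Theta e^k=\mathbb E(\nu^k)^\top\boldsymbol\Theta\nu^k+S_{k+1}$. Since $\boldsymbol\Gamma=\mathbf Q^{-1}-\boldsymbol\Theta$, subtraction yields
$$\mathbb E(e^k)^\top\boldsymbol\Gamma e^k\ge S_k-S_{k+1}-C\delta k\,\mathbb E\|\nu^k\|^2 .$$

**Step 2: Telescoping.** Different degrees are orthogonal, and $\sum_k\mathbb E\|\nu^k\|^2\le\mathbb E\|e\|^2$. Summing over $1\le k\le m$ therefore gives
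$$\mathbb Ee^\top\boldsymbol\Gamma e\ge S_1-S_{m+1}-C\delta m\,\mathbb E\|e\|^2 .$$
Because $\sum_kS_k\le C\,\mathbb E\|e\|^2$, some $m\le\lceil\delta^{-1/2}\rceil$ has $S_{m+1}\le C\sqrt\delta\,\mathbb E\|e\|^2$. With (13), this proves the Bernoulli case.

**Step 3: Complete randomization.** Given weights $w(T)$, set $\tilde e_i=w_i(T)\,\mathbb I\{T_i=T_i'\}-d$. By (7),
$$\mathbb E\|\tilde e-e\|^2\le C\delta\,(n+\mathbb E\|e\|^2).$$
The vector $\mathbb E[\tilde e\mid T']$ is the error vector of a linear estimator under Bernoulli assignment. By Step 2 and Jensen's inequality, the claimed bound holds for $\tilde e$. Replacing $\tilde e$ by $e$ costs at most $C\sqrt\delta\,(n+\mathbb E\|e\|^2)$, since $\|z\|\le C\sqrt n$. ∎

## B DEFERRED PROOFS FROM SECTIONS 4 AND 5

### B.1 The Set $\mathcal F$

For a family $P$ of $2\times2$ matrices with $\bar P=I$, define
$$W(D)=\sum_r\alpha_r(P_r-I)D(P_r-I)^\top,\qquad D_1=hh^\top,\qquad D_{k+1}=JW(D_k)J .$$
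If $D_\infty=\sum_kD_k$ converges, we call $N_r=P_rD_\infty P_r^\top$ an *exact profile*. In that case
$$D_\infty=hh^\top+JW(D_\infty)J .\tag{14}$$

**Lemma B.1.** The set $\mathcal F$ is closed, convex and upward closed. It contains every exact profile, and each of its elements dominates an exact profile. Every exact profile satisfies $\bar N_{10}=1$.

*Proof.* Upward closure is clear. Closedness follows by compactness, because $C_rC_r^\top\preceq M_r$.

For convexity, let $C'$ and $C''$ be witnesses for two profiles. The $2\times4$ matrices $C_r=[\sqrt t\,C_r',\sqrt{1-t}\,C_r'']$ satisfy the required inequalities for the convex combination. Choose a $4\times2$ matrix $U$ with orthonormal columns whose span contains the rows of $\bar C$. Replacing $C_r$ by $C_rU$ preserves $\bar C\bar C^\top$ and can only decrease $C_rC_r^\top$ and $\mathsf V(C)$. This gives a $2\times2$ witness.

An exact profile has the witness $C_r=P_rD_\infty^{1/2}$, by (14). The off-diagonal entry of (14) reads $(D_\infty)_{10}=1-W(D_\infty)_{10}$. Since $\bar N=D_\infty+W(D_\infty)$, it follows that $\bar N_{10}=1$.

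Finally, let $C$ be a witness for $M$. Put $D=\bar C\bar C^\top$ and $P_r=I+(C_r-\bar C)\bar C^\dagger$. Then $P_r\bar C=C_r\bar C^\dagger\bar C$, so
$$P_rDP_r^\top\preceq M_r,\qquad W(D)\preceq\mathsf V(C).$$
Hence (5) gives $D\succeq hh^\top+JW(D)J$. By induction, $\sum_{k\le m}D_k\preceq D$ for all $m$. Thus $D_\infty\preceq D$, and the resulting exact profile is dominated by $M$. ∎

### B.2 Proof of Theorem 4(c)

For $\Theta\succeq0$, let $\Lambda(\Theta)=\{\sum_r\alpha_r(\Gamma_r+\Theta)^{-1}\}^{-1}$. Then
$$x^\top\Lambda(\Theta)x=\min_{(x_r):\,\bar x=x}\ \sum_r\alpha_rx_r^\top(\Gamma_r+\Theta)x_r,\tag{15}$$
with minimizer $x_r=(\Gamma_r+\Theta)^{-1}\Lambda(\Theta)x$.

Choose $c>0$ with $\Gamma_r\succeq cI$ for all $r$. Jensen's inequality and the choice $x_r=x$ show that
$$cI\preceq\Lambda(\Theta)-\Theta\preceq\bar\Gamma.$$
So $\Omega\mapsto\Lambda(J\Omega J)-J\Omega J$ maps the compact convex set $\{cI\preceq\Omega\preceq\bar\Gamma\}$ continuously into itself. Brouwer's theorem gives a solution of (6).

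Fix any solution $\Omega\succ0$, and put $\Theta=J\Omega J$ and $\Lambda=\Omega+\Theta$. Applying (15) to each column of a family $C$ gives
$$\langle\Gamma,CC^\top\rangle\ge\operatorname{tr}(\Lambda\bar C\bar C^\top)-\operatorname{tr}\big[\Theta\big(\bar C\bar C^\top+\mathsf V(C)\big)\big]=\operatorname{tr}\big[\Omega\big(\bar C\bar C^\top-J\mathsf V(C)J\big)\big].$$
Under (5), the right side is at least $h^\top\Omega h$. Hence $V^\star(\Gamma)\ge h^\top\Omega h$.

Now take $P_r=(\Gamma_r+\Theta)^{-1}\Lambda$. The last display is an equality for $C_r=P_rD_k^{1/2}$, so
$$c\operatorname{tr}D_k\le\langle\Gamma,PD_kP^\top\rangle=\operatorname{tr}(\Omega D_k)-\operatorname{tr}(\Omega D_{k+1}).$$
Summing over $k$ shows that $\sum_kD_k$ converges. It also shows that the resulting exact profile has value $\operatorname{tr}(\Omega D_1)=h^\top\Omega h$. ∎

### B.3 Proof of Theorem 4(b)

**Lemma B.2.** Suppose the hypotheses of Proposition 2 hold with $\delta\to0$, and put $V_n=n^{-1}\sum_ih^\top\Omega_ih$. Draw $y=g+sz$, where $g\sim\mathcal N(0,\boldsymbol\Gamma)$ and $s$ is an independent centered Gaussian with variance $n^{-1/2}$. Let $\mathcal Y_n\subset\{\|y\|_{(4)}\le K\}$ have prior probability $1-o(n^{-2})$. Then every estimator satisfies
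$$\mathbb E\big[n(\hat\tau-\tau)^2\,\mathbb I\{y\in\mathcal Y_n\}\big]\ge V_n-o(1).$$

*Proof.* The posterior mean of $\tau$ minimizes the Bayes risk and is a linear estimator. Its Bayes risk, multiplied by $n^2$, is
$$\mathbb Ee^\top\boldsymbol\Gamma e+n^{-1/2}\,\mathbb E(z^\top e)^2 .$$
If this quantity is at most $nV_n$, then $\mathbb E\|e\|^2=O(n)$ and $|z^\top\mathbb Ee|=O(n^{3/4})$. Proposition 2 then shows that it is at least $nV_n-o(n)$. In either case, every estimator has $\mathbb E\,n(\hat\tau-\tau)^2\ge V_n-o(1)$.

On $\mathcal Y_n$ we have $|\tau|\le\sqrt2K$, so clipping $\hat\tau$ to this range does not increase its error there. After clipping, the complement of $\mathcal Y_n$ contributes at most $Cn\Pr(y\notin\mathcal Y_n)^{1/2}=o(1)$ to the scaled Bayes risk. ∎

To prove part (b), let $\Gamma_r'=\Gamma_r+\frac\varepsilon2I$, and let $\Omega$ solve (6) for $\Gamma'$. Take $\boldsymbol\Gamma=\sum_r\Pi_r\otimes\Gamma_r'$ and $\Omega_i=\Omega$. By Assumption 1 and (6),
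$$\mathbf Q_{ij}=\sum_r(\Pi_r)_{ij}(\Gamma_r'+\Theta)^{-1}=\mathbb I\{i=j\}\Lambda^{-1}+O(\delta).\tag{16}$$
So Proposition 2 applies.

It remains to check that the prior concentrates on $\mathcal Y_n$. We use three facts:

- The entries of $\Gamma_r(g)$ are Gaussian quadratic forms with mean $\Gamma_r'+o(1)$. Their centered $L^q$ norms are $O(n^{-1/2})$ for every fixed $q$.
- The function $\|g\|_{(4)}$ has bounded mean and is $n^{-1/4}$-Lipschitz in $g$, so Gaussian concentration applies.
- The $z_i$ are bounded, and $\Pr(|s|>n^{-1/8})$ decays faster than every power of $n$.

Hence $\Pr(y\notin\mathcal Y_n)=o(n^{-2})$ for large $K$. Lemma B.2 and part (c) give the lower bound $V^\star(\Gamma')$, which is at least $V^\star(\Gamma)$. ∎

### B.4 Proof of Theorem 3

**Sufficiency.** By Lemma B.1, it suffices to attain an exact profile $N$. Take $\mathbf A=\sum_r\Pi_r\otimes(P_r-I)$. Since $\bar P=I$, Assumption 1 gives $\|\mathbf A_{ij}\|=O(\delta)$ for all $i,j$. It also gives, by induction on $k$,
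$$\|\mathbf D_k-I_n\otimes D_k\|=O(\delta).$$
For fixed $m$ and $\eta$, it follows that
$$\mathbf M_m\preceq\sum_r\Pi_r\otimes N_r+\big(\|D_m\|+\eta+O(\delta)\big)I .$$
Now $D_m\to0$. Apply Proposition 1 with $m\to\infty$ and $\eta\to0$ sufficiently slowly.

**Necessity.** Suppose $M\notin\mathcal F$. Since $\mathcal F$ is closed and convex, some symmetric family $\Gamma$ satisfies
$$\langle\Gamma,M\rangle<\inf_{M'\in\mathcal F}\langle\Gamma,M'\rangle.$$
Upward closure forces $\Gamma_r\succeq0$, so the infimum is $V^\star(\Gamma)$. If $M$ were attainable, the limiting worst-case scaled risk on the sets $\mathcal Y_n$ of Theorem 4(b) would be at most $\langle\Gamma,M\rangle+O(\varepsilon)$. For small $\varepsilon$, this contradicts Theorem 4(b). ∎

### B.5 Proof of Theorem 4(a)

Let $N^1,N^2,\dots$ be dense in the set of exact profiles. By Lemma B.1, $V^\star(\Gamma)=\inf_l\langle\Gamma,N^l\rangle$ for every positive semidefinite $\Gamma$. Put $q_l(y)=\langle\Gamma(y),N^l\rangle$.

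Fix an integer $L$. In Steps 1 and 2, all limits are uniform over $l\le L$ and $\|y\|_{(4)}\le L$.

**Step 1: Differences of variances are estimable.** Write $q_l-q_1=n^{-1}y^\top\mathbf Gy$, where $\mathbf G$ is symmetric and $\|\mathbf G\|\le C$. Centering changes diagonal blocks by $O(n^{-1/2})$, so
$$\mathbf G_{ii}=\bar N^l-\bar N^1+O(\delta).$$
By Lemma B.1, the unobservable products $y_i^{(1)}y_i^{(0)}$ therefore have coefficients $O(\delta)$ in $y^\top\mathbf Gy$.

Let $\check y_i=(I+\zeta_iJ)y_i$, computed from $T'$, and define
$$\hat\Delta_l=\frac1n\sum_{i\ne j}\check y_i^\top\mathbf G_{ij}\check y_j+\frac1n\sum_i\sum_a\rho_a(\mathbf G_{ii})_{aa}\big(\check y_i^{(a)}\big)^2 .$$
Its mean is $q_l-q_1+O(\delta)$. Expanding in the basis $\zeta_U$ gives
$$\operatorname{Var}\hat\Delta_l\le\frac C{n^2}\Big(\max_i|y_i|^2\,\|y\|^2+\sum_i|y_i|^4\Big)=O(n^{-1/2}).$$

To make $\hat\Delta_l$ observable, set $\check y_i=0$ whenever $T_i\ne T_i'$. By (7), this changes $\check y$ by $o(\sqrt n)$ in $L^2$, and so changes $\hat\Delta_l$ by $o_P(1)$. Thus $\hat\Delta_l=q_l-q_1+o_P(1)$.

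**Step 2: Aggregation.** Let $\hat\tau_l$ be the estimator with weights $\tilde w$ from Appendix A.2, built for $N^l$ as in Appendix B.4. Choose fixed $m$ and $\eta$ so that, for large $n$,
$$n\,\mathbb E(\hat\tau_l-\tau)^2\le q_l+1/L.$$
By (12), $\sqrt n(\hat\tau_l-\tau)$ is the sum of a polynomial in $T'$ of bounded degree and bounded $L^2$ norm, and a term that vanishes in $L^2$. By hypercontractivity, its square is asymptotically uniformly integrable.

Define probability vectors $\hat\lambda_l\propto e^{-L\hat\Delta_l}$ and $\lambda_l\propto e^{-Lq_l}$ on $\{1,\dots,L\}$. Step 1 gives $\hat\lambda-\lambda=o_P(1)$. For $\hat\tau=\sum_l\hat\lambda_l\hat\tau_l$, convexity and uniform integrability give
$$n\,\mathbb E(\hat\tau-\tau)^2\le\sum_l\lambda_lq_l+\frac1L+o(1)\le\min_{l\le L}q_l+\frac{1+\log L}L+o(1).$$

**Step 3: Conclusion.** Let $L=L_n\to\infty$ slowly enough that the last $o(1)$ term still vanishes. Suppose $\|y\|_{(4)}$ is bounded and $\Gamma(y)\to\Gamma$. Then the limiting scaled risk is at most $\langle\Gamma,N^l\rangle$ for every $l$, and hence at most $V^\star(\Gamma)$. ∎

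### B.6 Proof of Theorem 5

For each assignment, let $e^*$ minimize $e^\top\boldsymbol\Gamma e$ among the error vectors of linear estimators with $\sum_ie_i=0$. Let $w^*$ be the corresponding weights.

We first check that $w^*=w^\Gamma$. The optimality conditions for the interpolator give $f=\boldsymbol\Gamma c$, where $c$ is supported on the observed coordinates and $\sum_ic_i=0$. Such a $c$ is a feasible direction at $e^*$, so $(e^*)^\top\hat y=(e^*)^\top\boldsymbol\Gamma c=0$. Hence
$$\sum_id^\top\hat y_i=(w^*)^\top\hat y=(w^*)^\top y .$$

Comparison with DiM gives $\|e^*\|^2\le Cn$. Apply Proposition 2 with $\Omega_i=\Omega$ from (6); its hypothesis is checked as in (16). The $z_i$ are all equal, so $z^\top e^*=0$. We obtain
$$\mathbb E(e^*)^\top\boldsymbol\Gamma e^*\ge nV^\star(\Gamma)-o(n).\tag{17}$$

Now let $e$ belong to linear estimators attaining $M$. By homogeneity, for all $y$,
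$$n^{-1}\mathbb E(e^\top y)^2\le\langle\Gamma(y),M\rangle+o(1)\|y\|_{(4)}^2.$$
Constant outcomes give $\mathbb E|\sum_ie_i|^2=o(n)$. Averaging over $y\sim\mathcal N(0,\boldsymbol\Gamma)$ gives $\mathbb Ee^\top\boldsymbol\Gamma e\le nV^\star(\Gamma)+o(n)$.

Subtract a constant from the observed weights in each arm to obtain $\hat e$ with $\sum_i\hat e_i=0$. Then $\mathbb E\|\hat e-e\|^2=o(1)$. By the Pythagorean identity and (17),
$$\mathbb E(\hat e-e^*)^\top\boldsymbol\Gamma(\hat e-e^*)=\mathbb E\hat e^\top\boldsymbol\Gamma\hat e-\mathbb E(e^*)^\top\boldsymbol\Gamma e^*\le o(n).$$
The eigenvalues of $\boldsymbol\Gamma$ are bounded away from zero, so the claim follows. ∎

### B.7 Proof of Theorem 6

**Existence.** For any positive semidefinite $\Theta_1,\dots,\Theta_n$,
$$x^\top(\mathbf Q_{ii})^{-1}x=\min\{v^\top(\boldsymbol\Gamma+\boldsymbol\Theta)v:\ v_i=x\}.$$
It follows that $(\mathbf Q_{ii})^{-1}-\Theta_i$ has eigenvalues in $[1/c_0,c_0]$. Brouwer's theorem, applied to the map $(\Omega_i)_i\mapsto((\mathbf Q_{ii})^{-1}-J\Omega_iJ)_i$, gives a solution.

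**Attainability.** The matrix $\mathbf A=\mathbf Q\boldsymbol\Lambda-I$ has zero diagonal blocks. Let $\mathbf D^\circ=\boldsymbol\Lambda^{-1}\boldsymbol\Theta\boldsymbol\Lambda^{-1}$, whose eigenvalues are bounded above and away from zero. Then
$$\mathbf P\mathbf D^\circ\mathbf P^\top=\mathbf Q\boldsymbol\Theta\mathbf Q=\mathbf Q-\mathbf Q\boldsymbol\Gamma\mathbf Q.$$
Taking diagonal blocks gives
$$(\mathbf A\mathbf D^\circ\mathbf A^\top)_{ii}=\Lambda_i^{-1}\Omega_i\Lambda_i^{-1}-(\mathbf Q\boldsymbol\Gamma\mathbf Q)_{ii}.$$
Since $J$ commutes with the diagonal matrix $\Lambda_i$,
$$\mathcal T(\mathbf D^\circ)_{ii}=\mathbf D^\circ_{ii}-J(\mathbf Q\boldsymbol\Gamma\mathbf Q)_{ii}J\preceq(1-c)\mathbf D_{ii}^\circ$$
for a constant $c\in(0,1)$. The map $\mathcal T$ preserves the semidefinite order, so $\|\mathbf D_k\|\le C(1-c)^k$. Proposition 1, with $m\to\infty$ and $\eta\to0$ slowly, shows that $\mathbf M$ is attainable.

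**Optimality.** Let $\mathbf D=\sum_k\mathbf D_k$, so that $\mathbf D-\mathcal T(\mathbf D)=\mathbf D_1$. The diagonal blocks of $\mathbf P^\top(\boldsymbol\Gamma+\boldsymbol\Theta)\mathbf P=\boldsymbol\Lambda\mathbf Q\boldsymbol\Lambda$ are the $\Lambda_i$. Therefore
$$\operatorname{tr}(\boldsymbol\Gamma\mathbf M)=\operatorname{tr}(\boldsymbol\Lambda\mathbf D)-\operatorname{tr}\big[\boldsymbol\Theta(\mathbf D+\mathbf A\mathbf D\mathbf A^\top)\big]=\sum_i\operatorname{tr}\big[\Omega_i(\mathbf D-\mathcal T(\mathbf D))_{ii}\big]=nV_n .$$

Use the prior of Lemma B.2 with $\mathcal Y_n=\{\|y\|_{(4)}\le K\}$ for large $K$. If $(1-\varepsilon)\mathbf M$ were attainable, the left side of that lemma would be at most $(1-\varepsilon)V_n+o(1)$. This contradicts the lemma, because $V_n$ is bounded away from zero. ∎

### B.8 Proofs of the Corollaries

**Corollary 7.** Take $P_r=I-t(\Gamma_r-\bar\Gamma)$ with $t\ge0$ small. Then $D_\infty=hh^\top+O(t^2)$, and the exact profile has value
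$$h^\top\bar\Gamma h-2t\sum_r\alpha_r|(\Gamma_r-\bar\Gamma)h|^2+O(t^2).$$
The choice $t=0$ gives the inequality. A small $t>0$ gives strict inequality when the $\Gamma_rh$ are not all equal.

Suppose they are all equal. Every exact profile has value at least $\sum_r\alpha_r(P_rh)^\top\Gamma_r(P_rh)$. Expand this sum around $P_r=I$. The linear term vanishes because $\bar P=I$, so the sum is at least $h^\top\bar\Gamma h$. ∎

**Corollary 8.** Here $C_1=0$. With $N=C_2C_2^\top$, condition (5) becomes
$$(1-\alpha)^2N\succeq hh^\top+\alpha(1-\alpha)JNJ .$$
Its diagonal entries force $\alpha<\rho_1$ and $\alpha<\rho_0$. In that case, the map $N\mapsto\frac\alpha{1-\alpha}JNJ$ preserves the semidefinite order and is a strict contraction. Iterating the inequality shows that every solution dominates the unique solution with equality. That solution has entries
$$N_{aa}=\frac{1-\rho_a}{(1-\alpha)(\rho_a-\alpha)},\qquad N_{10}=\frac1{1-\alpha},$$
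and is the matrix in the statement. ∎

**Corollary 9.** Write $C_r=h\,\mathsf s_r^\top+d\,\mathsf t_r^\top$ with $\mathsf s_r,\mathsf t_r\in\mathbb R^2$. The constraint $C_rC_r^\top\preceq M_r$ gives $|\mathsf s_r|^2\le m_r^+$ and $|\mathsf t_r|^2\le m_r^-$.

The matrix $J$ exchanges $h$ and $d$. The diagonal entries of (5) in the basis $(h,d)$ therefore read
$$|\bar{\mathsf s}|^2\ge1+\sum_r\alpha_r|\mathsf t_r-\bar{\mathsf t}|^2,\qquad |\bar{\mathsf t}|^2\ge\sum_r\alpha_r|\mathsf s_r-\bar{\mathsf s}|^2 .$$
Passing to $s_r=|\mathsf s_r|$ and $t_r=|\mathsf t_r|$ can only increase the left sides and decrease the right sides. This proves necessity. For sufficiency, take $\mathsf s_r=(s_r,0)^\top$ and $\mathsf t_r=(0,t_r)^\top$.

For constant effects, $\langle\Gamma,CC^\top\rangle=4\sum_r\alpha_r\gamma_r|\mathsf s_r|^2$. Since $|\bar{\mathsf s}|\ge1$, Cauchy–Schwarz bounds this below by $4/\sum_r\alpha_r\gamma_r^{-1}$. Equality holds when $s_r\propto1/\gamma_r$ with $\bar s=1$, and $t_r=\sqrt{\mathsf V(s)}$ for all $r$. ∎
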